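# Convergence of the spectral PRP conjugate gradient method with backtracking Wolfe steps is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral PRP method always produces sufficient descent directions. Its convergence under the Wolfe line search has been proved assuming that consecutive gradients eventually satisfy a certain inequality. We study the method in exact arithmetic, with backtracking from the unit step by a fixed rational factor, and show that no algorithm can decide whether it converges. We construct one coercive $C^2$ function of 19 variables, equal to a rational polynomial at all iterates and trial points, and a sequence of rational starting points that differ in one coordinate. Each run either reaches a stationary point or keeps $\|g_k\|\ge1$ for all $k\ge2$, and it is undecidable which. Every step satisfies the weak Wolfe conditions for all $0<\delta<\sigma<1$ at once. It is also undecidable whether the inequality eventually holds, and the length of the convergent runs has no computable bound.

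*AMS Mathematics Subject Classification:* 90C30, 65K05, 03D35.

*Key words and phrases:* Unconstrained optimization, spectral PRP method, Wolfe line search, global convergence, undecidability.

## 1. Introduction

This paper asks whether one can tell from the objective function and the starting point if the spectral PRP method will converge. For the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $g_k=\nabla f(x_k)$, the method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\tag{2}$$

$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.\tag{3}$$

This is the method of Liu [1]. It is the same iteration as that of Cheng [2] and, since $g_k^Td_k=-\|g_k\|^2$ for every $k$, as that of Wan, Yang and Wang [3]. The Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{4}$$

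$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{5}$$

For functions with a bounded level set and a Lipschitz gradient, Liu proved that $\liminf\|g_k\|=0$ under (4) and (5), provided that

$$0<g_k^Tg_{k-1}\le2\|g_k\|^2\quad\text{for all large }k.\tag{6}$$

Condition (6) refers to the unknown tail of the run. One would like to replace it by a test on $f$ and $x_1$ that identifies the convergent runs.

Some hypothesis is needed. With exact line searches, (2) is the PRP method, which Powell [4] showed can cycle. Dai [5, 6] and Mascarenhas [7] developed such examples for BFGS and related methods, and the objective in [6] is a polynomial. Recently Diao [8] gave counterexamples with unbounded iterates for any prescribed Wolfe constants. Xie [9] made BFGS fail on a nonsmooth convex function under a bisection search that starts from the unit step. These examples exhibit particular failing runs, and leave open whether all failing runs can be recognized.

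We prove that they cannot, for (2)–(3) with backtracking from the unit step in exact arithmetic. The method can simulate any two-counter machine on a function satisfying Liu's assumptions on $f$. That function is a polynomial wherever the method evaluates it, and it does not depend on $\delta$ or $\sigma$. On the same function, steepest descent with Wolfe steps drives the gradient to zero from every starting point.

From [4–7] we take the idea of prescribing self-similar iterates first and interpolating afterwards. Storing a counter in the exponent of a small coordinate is a standard device in undecidability proofs for dynamical systems [10, 11]. There the map can be designed freely, whereas here the update rule is fixed and $f$ must decrease at every step. The new ingredient is that the spectral parameter $\theta_k$ can vanish. A step with $\theta_k=0$ keeps the search line, so the line search can read a stored number without altering it.

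Section 2 states the algorithm and two lemmas on its steps. Section 3 proves the simulation theorem. Section 4 gives its consequences and limits.

## 2. Algorithm and admissible steps

Fix a rational number $\rho\in(0,1)$.

**Algorithm 2.1.**

*Step 1:* Given $x_1$, set $d_1=-g_1$ and $k=1$.

*Step 2:* If $g_k=0$, stop. Otherwise let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (4).

*Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}\ne0$, compute $d_{k+1}$ by (2) and (3). Increase $k$ and go to Step 2.

In all runs below, $\alpha_k$ also satisfies (5), so they are runs of the algorithm of [1]. For $\rho=1/2$, the bisection Wolfe search of Lewis and Overton [12] returns the same steps.

By (3), $d_k$ is the unique vector such that

$$d_k\in\beta_kd_{k-1}+\mathbb Rg_k,\qquad g_k^Td_k=-\|g_k\|^2.\tag{7}$$

We write $x=(t,z)$ with $t\in\mathbb R$ and use polynomials

$$p(t,z)=q(t)+\gamma(t)^Tz.\tag{8}$$

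A *site* $S$ is an abscissa $t_S$ at which $q=q'=0$ and $\gamma'=0$. Put $\gamma_S=\gamma(t_S)$ and $G_S=\|\gamma_S\|^2$. On the hyperplane $t=t_S$ we have $p=\gamma_S^Tz$ and $\nabla p=(0,\gamma_S)$.

By (7), a search direction at $S$ with nonzero $t$-component has the form

$$d=\frac{G_S}{e}(1,u),\qquad e=-\gamma_S^Tu\ne0.$$

We call $u$ its *slope* and $e$ its *rate*. The sign of $e$ tells in which direction $t$ moves.

**Lemma 2.2.** *Suppose that the iterate $(t_S,z)$ has slope $u$ and rate $e$. Let $S'$ be a site with $\alpha=e(t_{S'}-t_S)/G_S>0$, so that the step length $\alpha$ leads to $(t_{S'},z')$, where $z'=z+(t_{S'}-t_S)u$.*

*(i) The step satisfies (4) and (5) for all $0<\delta<\sigma<1$ if*

$$\gamma_{S'}^Tz'\le\gamma_S^Tz-e(t_{S'}-t_S),\qquad \gamma_{S'}^Tu/e\ge0.\tag{9}$$

*(ii) The next direction has slope $u'$ and rate $e'=-\gamma_{S'}^Tu'\neq0$ if*

$$u'-u\in\mathbb R\gamma_{S'},\qquad \gamma_S^T\gamma_{S'}=(1-e/e')G_{S'}.\tag{10}$$

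*Proof.* The inequalities (9) are (4) and (5) with $\delta=1$ and $\sigma=0$, which proves (i). Under (10) we have $\beta=eG_{S'}/(e'G_S)$, so $\beta d=(G_{S'}/e')(1,u)$. Hence $(G_{S'}/e')(1,u')$ has both properties in (7). □

A step satisfying (9) and (10) is called *admissible*. If $u'=u$, that is, if $\theta=0$ at $S'$, we call the site $S'$ *silent*.

The next lemma changes the search line in two steps and leaves behind a very large gradient. Let $b_0$ be a unit vector. Consider two lines $z_v+(t-t_v)u$ and $z_v+(t-t_v)u^+$ with $\mu=b_0^T(u^+-u)\ne0$. Put

$$\bar\gamma=\frac{u^+-u}{\mu},\qquad \bar G=\|\bar\gamma\|^2,\qquad e=-\bar\gamma^Tu^+,\qquad \omega=-\frac{\mu\bar G^2}{e},\tag{11}$$

and assume that $e\neq0$ and $\bar\gamma^Tu/e>0$. Then $\omega=\bar G(1+\bar\gamma^Tu/e)>0$.

**Lemma 2.3.** *Let $a>0$. Let $o$ and $\Delta\ne0$ be vectors with $\Delta\perp b_0,u,u^+$ and $\Delta^T(z_v+o+\Delta)\le0$. Put*

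$$m=\frac{\omega a\Delta}{\|\Delta\|^2},\qquad K=\|m\|^2,\qquad \chi=\frac{\bar G}{\bar G+K},$$

*and define sites $P$ and $Q$ by*

$$\gamma_P=\bar\gamma-\frac{\bar G}{K}m,\quad \gamma_Q=\bar\gamma+m,\quad \ell=\frac{aG_P}{e},\quad t_P=t_v-\chi\ell,\quad t_Q=t_P+\ell.$$

*Suppose that a run reaches $P$ on the first line translated by $o$, and leaves it with slope $u^-=u+\mu(1-\chi)\gamma_P$. Then its rate is $e$, and the step to $Q$ is admissible with step length $a$. The run leaves $Q$ with rate $e$ along the second line translated by $o+\Delta$. The function values at the two iterates satisfy*

$$f_Q=f_P-aG_P+\frac{m^T(z_v+o+\Delta)}{1-\chi}.\tag{12}$$

*Proof.* Since $m\perp\bar\gamma$, we have

$$\gamma_P^T\gamma_Q=0,\quad G_Q=\bar G+K,\quad G_P=\frac{\bar GG_Q}K,\quad \bar\gamma=(1-\chi)\gamma_P+\chi\gamma_Q,\quad \gamma_Q-\gamma_P=\frac m{1-\chi}.$$

Thus $u^+=u^-+\mu\chi\gamma_Q$. It follows that $\gamma_P^Tu^-=\gamma_P^Tu^+=-e$ and $\gamma_Q^Tu^+=-e$. So (10) holds with $e'=e$, and the step length is $e\ell/G_P=a$. Also $\gamma_Q^Tu^-/e=\bar\gamma^Tu/e>0$.

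The two changes of slope add to the first line the function

$$\mu(1-\chi)\gamma_P(t-t_P)+\mu\chi\gamma_Q(t-t_Q)=(u^+-u)(t-t_v)-\mu\chi\ell m.$$

Here $-\mu\chi\ell m=\omega am/K=\Delta$, so the outgoing line is as stated.

At the iterate $(t_Q,z_Q)$ we have $\gamma_P^Tz_Q=f_P-aG_P$ and $m^Tz_Q=m^T(z_v+o+\Delta)\le0$. This gives (12) and the first inequality of (9). □

## 3. Undecidability of global convergence

The objective function will satisfy the assumption of [1].

**Assumption (3.1).** The level set $\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous in a neighborhood of it.

A *two-counter machine* is a finite program acting on two nonnegative integers. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. Minsky [13, Chapter 14] proved that there is a two-counter machine for which the set of $N$ such that it halts from $(N,0)$ is undecidable.

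We first translate such machines into *pebble programs*. A pebble program has a head at an integer $h$ and three pebbles. Pebble $i\in\{0,1,2\}$ is either absent or at an integer $p_i$. The program is a finite directed graph with a start node, and each node does one of the following:

- It moves the head by $+1$ or $-1$, and has one successor.
- It drops an absent pebble at the head, or lifts a pebble lying at the head, and has one successor.
- It tests whether pebble $i$ is present with $p_i<h$, and has two successors.
- It halts.

**Lemma 3.1.** *For every two-counter machine there is a pebble program with the following properties. Started with $h=p_0=p_2=h_0$ and $p_1=h_0+N$, it halts if and only if the machine halts from $(N,0)$. Throughout its run $h\ge h_0$. The sum of $\rho^h$ over all executed nodes is $O(\rho^{h_0})$, uniformly in $N$.*

*Proof.* Represent counter $i$ by $p_i-p_0$. To find pebble $i$, increase $h$ until $p_i<h$, then decrease $h$ while $p_i<h$. This ends with $h=p_i$ and executes a bounded number of nodes at each head position.

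To shift a pebble, find it, lift it, move the head and drop it. To test counter $i$, find pebble $i$ and test whether $p_0<h$. After each simulated instruction, shift pebbles $1,2,0$, in that order, by $+1$.

While instruction number $j=0,1,\dots$ is simulated, $h\ge h_0+j$, and pebbles are sought a bounded number of times. This instruction therefore contributes $O(\rho^{h_0+j})$ to the sum. □

We now give a geometric model of a pebble program. Let $z\in\mathbb R^{18}$. Name ten of the coordinate vectors $b_0,\dots,b_6,r_0,r_1,r_2$, and split the other eight into two four-dimensional coordinate spaces $U_1,U_2$. The coordinate $r_i$ will store pebble $i$. We call the component of a vector in $\operatorname{span}(b_1,\dots,b_4)$ its *clock part*. For a small $\eta>0$, put

$$\Lambda(t)=-tb_0+\eta(b_1+tb_2).$$

*Polygons.* Each node has four vertices, with abscissas $t_1,t_3\in(1,2)$ and $t_2,t_4\in(-2,-1)$. Let $\lambda=\rho^{\pm1}$ if the node moves the head by $\pm1$, and let $\lambda=1$ otherwise.

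The polygon of the node arrives at the first vertex along $\Lambda$, joins the four vertices in order, and leaves with slope $\lambda\Lambda'$. Along each of the three inner edges, the $b_0$-coordinate decreases by the distance traveled in $t$. The clock parts of the vertices are $\eta y_1,\dots,\eta y_4$, where

$$y_1=b_1+t_1b_2,\qquad y_2=b_3,\qquad y_3=b_4,\qquad y_4=\lambda(b_1+t_4b_2).$$

If the node drops pebble $i$, the $r_i$-coordinate is $0$ up to the second vertex and $\eta$ from the third vertex on. If it lifts pebble $i$, these values are exchanged. All other coordinates vanish. Apart from the pebble coordinate, the outgoing line is $cb_0+\lambda\Lambda(t)$, for a constant $c$ depending on the node.

Every gradient before termination, other than $g_1$, will have $b_0$-component $1$. Hence, for $s>0$, a map

$$z\mapsto cb_0+sz\tag{13}$$

multiplies slopes, rates, step lengths and differences of function values by $s$, and preserves admissibility. The successors of a fourth vertex are the first vertices of the next nodes. When we consider them together with that vertex, we draw them under (13) with $s=\lambda$.

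*Sites.* Put $\iota=-1$ at odd vertices and $\iota=1$ at even vertices. Each vertex $v$ has sites $P,Q,A$ close to $t_v$, a site $B$ with $-\iota t_B\in(3,4)$, and a site $C$ with $\iota t_C\in(3,4)$. The intended steps are

$$P\to Q\to A\to B\to C\to P',\tag{14}$$

where $P'$ belongs to the successor $v'$. There are two special cases.

- The last vertex of a test node has an extra site $C^*$, with $t_{C^*}=t_B+(t_C-t_B)/\rho$. The route through $C$ leads to the successor for the answer yes. The route $B\to C^*\to P'$ leads to the successor for the answer no.
- At the last vertex of a halting node, $C$ is replaced by a terminal point $T$. We count $T$ among the sites, but it will have $\gamma_T=0$ and $q(t_T)=-1$.

An intended step $S\to S'$ is *clear* if none of the numbers

$$t_S+\rho^{-j}(t_{S'}-t_S),\qquad j\ge1,\tag{15}$$

is the abscissa of a site. We allow one exception: $C^*$, when the step is $B\to C$ at a test and $j=1$. The numbers (15) tend to infinity in absolute value, so being clear is an open condition on the other abscissas.

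**Lemma 3.2.** *One can choose rational $\eta,a>0$, distinct rational abscissas and rational gradients for the sites so that the following hold.*

*(i) Every $\gamma_S$ other than $\gamma_T$ has $b_0$-component $1$. It has an $r_i$-component only at the second or third vertex of a node that drops or lifts pebble $i$, or at the site $C^*$ of a node that tests pebble $i$.*

*(ii) All intended steps are clear, and their step lengths lie in $a\rho^{\mathbb Z}$.*

*(iii) The steps (14), with the changes of slope of Lemma 2.3 at $P$ and $Q$, are admissible. They lead from the incoming line of each node exactly onto its outgoing line.*

*(iv) At a test of pebble $i$, the route through $C^*$ is admissible if the $r_i$-coordinate lies in $[0,\eta]$. If that coordinate is at least $\eta/\rho$, the value at $C^*$ exceeds the value at $B$ by at least $e_B(t_{C^*}-t_B)/\rho$.*

*Proof.* We make the choices in five stages.

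**1. Coarse abscissas.** For now, identify $P,Q,A$ with their vertex. The free variables are the abscissas of the vertices and of the sites $B,C,T$. Every abscissa is a linear form in these variables, and so is every number (15).

For a step from a vertex to $B$, the form (15) contains a vertex variable with a negative coefficient. For a step into a vertex, it contains one with a coefficient greater than $1$. Neither form is that of a site. For $B\to C$, $B\to C^*$ and $B\to T$, the form (15) is that of a site only in the allowed exception.

These steps cover a distance of at least $1$, so only finitely many $j$ matter. Avoiding finitely many hyperplanes, we obtain distinct rational abscissas for which all these steps are clear. Their diameter is less than $W=24/\rho$.

**2. Target values.** Apply (11) at each vertex $v$, writing $e_v$ for $e$, and put $F_v=\bar\gamma^Tz_v$. The $b_0$-components of $u$ and $u^+$ have opposite signs, and all their other components are $O(\eta)$. Therefore

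$$e_v=-b_0^Tu^++O(\eta^2),\qquad \bar\gamma^Tu=b_0^Tu+O(\eta^2),\qquad F_v=b_0^Tz_v+O(\eta^2).$$

Fix $\eta$ so small that, at every vertex, $e_v$ has sign $\iota$, $\bar\gamma^Tu/e_v>0$, and $F_v>F_{v'}$ for every successor $v'$. Choose rational numbers

$$F_v>\varphi_A>\varphi_B>\varphi_C>\max_{v'}F_{v'}.$$

Choose a rational $e_0>0$ such that $e_0W$ is less than $(1-\rho)/2$ times every gap in these chains. The sites $A,B,C$ will be silent, with values $\varphi_A,\varphi_B,\varphi_C$ and rates

$$e_A=-\iota e_0,\qquad e_B=\iota e_0,\qquad e_C=-\iota e_0.\tag{16}$$

Each rate points toward the next site. We prescribe $\varphi_C$ and $e_C$ at $C^*$ as well.

**3. The sites $P$ and $Q$.** For a given node, put $\xi=-(2+2/\lambda)/(t_1-t_4)$. In the basis $b_1,\dots,b_4$, let

$$n_1=(-1,0,-1,3),\qquad n_2=(-1-t_1\xi,\ \xi,-1,-1),$$

$$n_3=(-1/\lambda+t_4\xi,-\xi,-1,-1),\qquad n_4=(-1/\lambda,0,3,-1).$$

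Their sum is zero. On both lines through the $i$-th vertex, $n_i^Tz$ is constantly $-\eta$. For a small rational $\nu>0$, define

$$\Delta_i=(-1)^{i+1}\nu b_5+\frac{2\nu^2}{\eta}n_i,\qquad o_i=\Delta_1+\dots+\Delta_i,\qquad o_0=0.$$

Then $o_4=0$, and $\Delta_i$ is orthogonal to $b_0$ and to both slopes at the $i$-th vertex. At that vertex, $\Delta_i^T(z_v+o_i)$ equals $-\nu^2+O(\nu^4)$ for odd $i$ and $-2\nu^2+O(\nu^4)$ for even $i$.

We may therefore define $P$ and $Q$ by Lemma 2.3, with $o=o_{i-1}$, $\Delta=\Delta_i$ and a common rational $a$. Since $o_4=0$, the last turn ends exactly on the outgoing line.

**4. Fine abscissas.** Put $\nu=\rho^J/\zeta$, where $\zeta>0$ is rational and $J$ is a large integer. Give $Q\to A$ the step length $a\rho^{2J}$, that is, set $t_A=t_Q+a\rho^{2J}G_Q/e_v$. As $J\to\infty$,

$$t_P\to t_v,\qquad t_Q\to t_v+\frac{a\bar G}{e_v},\qquad t_A-t_Q\to\frac{a^3\omega^2\zeta^2}{e_v},$$

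$$\gamma_P\to\bar\gamma,\qquad \|m\|\to\infty,\qquad \gamma_Q/\|m\|\to\pm b_5.$$

Moreover $f_P\to F_v$, and by (12) the limit of $f_Q$ is $F_v-O(a)$.

Choose $a$ small and then $\zeta$ small, so that the steps of stage 1 remain clear and $\lim f_Q-a^3\omega^2\zeta^2>\varphi_A$.

We can also make the limiting steps $P\to Q$ and $Q\to A$ clear. For $P\to Q$, a forbidden coincidence is an affine equation in $a$. It is not an identity, because the coarse abscissas are distinct and $\rho^{-j}>1$. In a compact interval of positive $a$ only finitely many $j$ matter, so only finitely many values of $a$ are excluded. With $a$ fixed, the same argument applies to $Q\to A$ and $\zeta^2$.

For all large $J$, the abscissas are now distinct and all intended steps are clear.

**5. The silent sites.** Let $E=\operatorname{span}(b_0,\dots,b_5)$. At a silent site $S$, let $z_S$ be the point above $t_S$ on the line leaving $Q$. We seek $w_S\in E$ with

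$$w_S^Tb_0=1,\qquad w_S^Tu^+=-e_S,\qquad w_S^Tz_S=\varphi_S.\tag{17}$$

We add the condition

$$w_A^T\gamma_Q=(1-e_v/e_A)G_A\tag{18}$$

at $A$, where $G_A$ is chosen below. At $C$, and likewise at $C^*$, we add

$$w_C^T\gamma_{P'}=(1-e_C/e_{v'})G_{P'}.\tag{19}$$

Divide (18) by $\|m\|$. In the limit $J\to\infty$, each of these systems has full row rank on $E$, for two reasons. First, on each line of a polygon, the clock parts of the slope and of any point span a plane. Second, the clock part of the next slope lies outside that plane. Indeed, the successive planes are

$$\operatorname{span}(b_1,b_2),\quad \operatorname{span}(y_1,b_3),\quad \operatorname{span}(b_3,b_4),\quad \operatorname{span}(b_4,y_4),$$

and the next slopes have clock parts parallel to $b_3-y_1$, $b_4-b_3$, $y_4-b_4$ and $b_2$. The limiting row of (18) is $\pm b_5$, which is independent of the rows of (17).

The least-norm solutions $w_S$ are therefore rational and converge. Their limits do not depend on $G_A$, as long as $G_A$ stays bounded when $J\to\infty$. At a test of pebble $i$, add $\tau r_i$ to $w_{C^*}$, where

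$$\tau=\frac{(1+\rho)(\varphi_B-\varphi_C)}{2\eta}.$$

This changes neither the rate at $C^*$ nor (19), since $u^+$ and $\gamma_{P'}$ have no $r_i$-component there.

Now set $\gamma_S=w_S+l_Sb_6+\pi_S$, with $\pi_A,\pi_C,\pi_{C^*}\in U_1$ and $\pi_B\in U_2$. The added components do not affect (17)–(19). It remains to arrange

$$\gamma_B^T\gamma_C=2G_C,\qquad \gamma_A^T\gamma_B=2G_B,\qquad G_S=\frac{e_S(t_{S'}-t_S)}{\alpha_S}\ \text{ with }\alpha_S\in a\rho^{\mathbb Z},\tag{20}$$

where $S'$ is the next site, together with the first equation for $C^*$. Make the following choices in order, so that the inequalities hold for all large $J$.

- Choose $\alpha_C$ so small that $G_C>\|w_C\|^2+1$, and do the same for $C^*$.
- Choose an integer $L\geq1$ so large that $l_C=(2G_C-w_B^Tw_C)/L$ satisfies $|l_C|<1$, and do the same for $C^*$. Put $l_B=L$.
- Choose $\alpha_B$ so small that $G_B>\|w_B\|^2+L^2$. Put $l_A=(2G_B-w_A^Tw_B)/L$.
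- Choose $\alpha_A$ so small that $G_A>\|w_A\|^2+l_A^2$.

If $B$ is followed by $T$, omit the conditions on $C$. Fix a large $J$. Every positive rational is a sum of four rational squares, so rational vectors $\pi_S$ can be chosen to give exactly the required norms. This establishes (20).

Properties (i) and (ii) now hold. Conditions (18)–(20) give (10) at $A,B,C,C^*$ and $P'$.

The first inequality of (9) follows from the choices of $e_0,a,\zeta$ and $J$. The second holds at the silent sites because successive rates have opposite signs. It holds at $P'$ because $e_C$ has the sign of $e_{v'}$ and $\gamma_{P'}^Tu^+/e_{v'}>0$. Together with Lemma 2.3, this proves (iii).

Finally, if the $r_i$-coordinate is $r$, the value at $C^*$ is $\varphi_C+\tau r$. For $0\le r\le\eta$, this lies between $\varphi_C$ and $\varphi_B-e_0W$. For $r\ge\eta/\rho$, it is at least $\varphi_B+e_0W/\rho$. This proves (iv). □

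**Theorem 3.3.** *Let $\rho\in(0,1)$ be rational and let a two-counter machine be given. There are a polynomial $p$ of the form (8) in 19 variables with rational coefficients, integers $R$ and $D$, and vectors $\bar x,\bar r\in\mathbb Q^{19}$, with $\bar r$ along a coordinate axis, such that the following holds. The function*

$$f(t,z)=p(t,z)+\max\{0,\|z\|^2-R^2\}^D$$

*is $C^2$ and coercive, so it satisfies Assumption (3.1). For all $0<\delta<\sigma<1$ and all integers $N\ge0$, Algorithm 2.1 started at $x_1=\bar x+\rho^N\bar r$ has these properties.*

*(i) All iterates and trial points lie in $\|z\|\le R$, where $f=p$. The run does not depend on $\delta$ or $\sigma$, and every step satisfies (4) and (5).*

*(ii) If the machine halts from $(N,0)$, the run reaches a stationary point in finitely many iterations.*

*(iii) Otherwise the run is infinite, $\|g_k\|\ge1$ for all $k\ge2$, and (6) fails.*

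*Proof.* Take the program of Lemma 3.1 and the sites of Lemma 3.2. We describe the intended run, define $p$, and check that the algorithm follows that run.

**The intended run.** When a node is executed with the head at $h$, use its polygon under (13) with $s=\rho^h/a$. Give every pebble $i$ that this node does not drop or lift the constant coordinate $\eta\rho^{p_i}/a$, or $0$ if it is absent.

By Lemma 3.2(i), these extra coordinates affect only the value at $C^*$. A drop creates the coordinate $\eta\rho^h/a$, and a lift removes it. A move multiplies $s$ by $\rho^{\pm1}$. At a test, the coordinate divided by $s$ is $\eta\rho^{p_i-h}$ or $0$. By Lemma 3.2(iv), the route through $C^*$ is admissible when the answer is no, and $C^*$ violates (4) when the answer is yes. Thus the intended run executes the program, and all its step lengths lie in $\rho^{\mathbb Z}$.

Start with $c=0$ in (13). Each node changes $c$ by $O(\rho^h)$. By Lemma 3.1, the vectors $z$, the slopes, the rates, the step lengths and the values before termination are all $O(\rho^{h_0})$, uniformly in $N$. Take $h_0$ so large that the step lengths are at most $1$, $\|z\|\le1$, and the values have modulus at most $1$.

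The $z$-component $(G_S/e)u$ of a direction is invariant under (13), so it takes finitely many values. Hence all trial points of the intended run satisfy $\|z\|\le R$, for an integer $R$ independent of $h_0$ and $N$.

**The first step.** Let $P$ be the first site of the start node. Let $e$ be its rate and $u$ its incoming slope at the scale $s=\rho^{h_0}/a$. Put

$$\kappa=\frac{e}{1+\|u\|^2-e\,\gamma_P^Tu/G_P},\qquad t_0=t_P-\kappa.$$

For large $h_0$, the number $\kappa$ is small and has the sign of $e$, and $t_0$ is not a site. Take

$$x_1=\big(t_0,\ s\Lambda(t_0)+s\eta(r_0+\rho^Nr_1+r_2)\big).$$

We will arrange that $g_1=-\kappa(1,u)$. Then the step length $1$ leads to $P$, with $g_2^Td_1=\kappa\gamma_P^Tu>0$. The definition of $\kappa$ gives

$$\beta_2d_1=\frac{G_P+\kappa\gamma_P^Tu}{\kappa(1+\|u\|^2)}(1,u)=\frac{G_P}{e}(1,u).$$

By (7), $d_2$ is the intended direction. Fix $h_0$ so large that, in addition, $\|g_1\|\le1$ and $|\kappa|\|u\|R\le1$.

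**The polynomial.** Let $\Xi=1+\max_SG_S/\rho$. Let $\mathcal S$ consist of $t_0$ and the abscissas of all sites, and let $n_0=|\mathcal S|$. Hermite interpolation gives rational polynomials $q_0$ and $\gamma$, of degree less than $2n_0$, with the following data:

| abscissa | $q_0$ | $q_0'$ | $\gamma$ | $\gamma'$ |
|---|---|---|---|---|
| $t_S$, $S$ not terminal | $0$ | $0$ | $\gamma_S$ | $0$ |
| $t_T$ | $-1$ | $0$ | $0$ | $0$ |
| $t_0$ | $\Xi+1$ | $-\kappa$ | $-\kappa u$ | $0$ |

Put $\Pi(t)=\prod_{t'\in\mathcal S}(t-t')^2$ and $q=q_0+M\Pi$. The added term does not change the data in the table.

Let $\mathcal T$ be the set of all numbers (15) that are not in $\mathcal S$. It meets each bounded interval in a finite set, and $\Pi$ has higher degree than $q_0$ and $\gamma$. So $\Pi/(1+|q_0|+\|\gamma\|)$ has a positive lower bound on $\mathcal T$. For a large integer $M$ we obtain

$$p(t,z)\ge\Xi\qquad\text{whenever }t\in\mathcal T\cup\{t_0\}\text{ and }\|z\|\le R.\tag{21}$$

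Take $D=n_0+1$. By Young's inequality, $p\ge\frac M4t^{2n_0}-O(1+\|z\|^{2n_0})$. Hence $f$ is coercive. It is $C^2$ because $D\ge3$.

**The algorithm follows the intended run.** The first trial is accepted, since $f(x_1)\ge\Xi\ge2$, $f(x_2)\le1$ and $\|g_1\|\le1$.

At a later iteration, the intended step length is one of $1,\rho,\rho^2,\dots$. The trials before it have abscissas of the form (15). The step is clear, so each of these trials either is the site $C^*$ of a test with answer yes, or is covered by (21). By Lemma 3.2(iv) and the choice of $\Xi$, in both cases

$$f(x_k+\alpha d_k)\ge f(x_k)+\alpha\|g_k\|^2/\rho.\tag{22}$$

All these trials are rejected. The intended trial is accepted, and it produces the intended direction by Lemma 2.2.

If the program halts, the last step goes to $T$, where $f=-1$ and $\nabla f=0$. This step satisfies (5). It also satisfies (4), since $f(x_k)$ and $\alpha_k\|g_k\|^2$ are $O(\rho^{h_0})$, and we may take $h_0$ large enough from the outset.

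If the program does not halt, every $g_k$ with $k\ge2$ has $b_0$-component $1$. Also $g_k^Tg_{k-1}=0$ at every visit to a site $Q$, so (6) fails. □

## 4. Consequences

Call a run *convergent* if it stops at a stationary point or has $\liminf\|g_k\|=0$. A run that stops is regarded as satisfying (6).

**Corollary 4.1.** *For each rational $\rho\in(0,1)$, there is one function $f$ as in Theorem 3.3 such that the following hold for Algorithm 2.1 in exact arithmetic, for all $0<\delta<\sigma<1$.*

*(i) No algorithm decides, given a rational $x_1$, whether the run is convergent. No algorithm decides whether it satisfies (6).*

*(ii) Every decidable condition on $x_1$ that is sufficient for convergence is violated by infinitely many starting points of convergent runs.*

*(iii) Among the runs that reach a stationary point, the number of iterations is not bounded by any computable function of the bit length of $x_1$.*

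*These statements already hold for the starting points $\bar x+\rho^N\bar r$, from which every step satisfies the Wolfe conditions.*

*Proof.* Apply Theorem 3.3 to Minsky's machine. For these starting points, convergence and (6) are each equivalent to halting. This gives (i).

If a decidable sufficient condition missed only finitely many convergent runs, adding them to it would decide halting. This gives (ii).

The iteration from these points is carried out in rational arithmetic and can be computed exactly. A computable bound on its length would therefore also decide halting. This gives (iii). □

**Remark 4.2.** In the infinite runs, both $\|g_k\|$ and $\|x_{k+1}-x_k\|$ are bounded below by a positive constant independent of $N$. The conclusions thus persist under the usual stopping tests, with any sufficiently small fixed tolerance. Taking a machine that never halts shows that (6) cannot be dropped from the theorem of [1], for any Wolfe constants, even with this standard line search.

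**Remark 4.3.** The results also hold for backtracking by quadratic interpolation from the unit step, with the safeguard $\alpha_{\rm new}\ge\rho\alpha$. By (22), the minimizer of the interpolant at a rejected trial is

$$\frac{\alpha^2\|g_k\|^2}{2\big(f(x_k+\alpha d_k)-f(x_k)+\alpha\|g_k\|^2\big)}<\rho\alpha.$$

So the safeguard is always active, and the trials are those of Algorithm 2.1.

**Remark 4.4.** The construction uses exact arithmetic, special starting points and the weak curvature condition (5). We do not claim that it survives rounding or that it satisfies the strong Wolfe conditions. The polynomial depends on $\rho$. It is unbounded below, and the added term serves only to make the level sets bounded. Whether some other rule for choosing among the Wolfe steps makes (2)–(3) converge on every function satisfying Assumption (3.1) is not settled here.
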